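# A one-pass proof that learning to create is as hard as learning to appreciate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao (COLT '10) proved that if samplers for all efficiently samplable distributions can be learned efficiently ("learning to create"), then polynomial-size circuits can be PAC learned, even agnostically, with respect to such distributions ("learning to appreciate"). That proof relies on the equivalence of pseudorandom functions, one-way functions and distributionally one-way functions. We give a short, self-contained proof that never inverts a function and uses no hard-core bits, hardness amplification, boosting or min-max argument. Its main step is a single pass over a sequence of examples, in which each label is resampled in a way that one fixed test cannot notice.

## 1 Introduction

A forger who can produce convincing paintings, each accompanied by a convincing review, need not be able to review a painting made by someone else. Xiao [19] showed that a sufficiently general method for training forgers can nevertheless be used to train critics.

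The forger's task is the distribution learning problem of Kearns et al. [12], which Xiao calls learning to create (LTC). The learner sees samples from an unknown distribution and must output a circuit that samples nearly the same distribution. The critic's task is PAC learning [18]. The learner sees labelled examples and must output a circuit that predicts the label of a new input. Formal definitions appear in Section 2. We give a new proof of Xiao's main theorem, including its agnostic form.

**Theorem 1.1** (LTC is as hard as PAC learning [19]). *If LTC is efficiently solvable for $\mathsf{SIZE}(n^2)$, then $\mathsf{SIZE}(n^2)$ is PAC learnable, and agnostically learnable, with respect to efficiently samplable distributions.*

*More precisely, there is an algorithm that is given $s$, $\varepsilon$, and examples from any distribution $D$ on $\{0,1\}^n\times\{0,1\}$ having a sampler of size at most $s$. It runs in time $\mathrm{poly}(s,1/\varepsilon)$ and, with probability at least $1-2^{-s}$, outputs a circuit whose error on $D$ is within $\varepsilon$ of that of the best Boolean function.*

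For PAC learning the bound $s$ need not be supplied (Section 4.3).

The proof has three steps.

1. An LTC solver distinguishes the output of any length-increasing circuit from a uniform string.
2. By hashing, it therefore gives a test $T$ that distinguishes $k$ independent labelled examples from any sequence that is substantially more random.
3. We build a sequence of $k$ examples that $T$ cannot distinguish from a true one. At each position we group the inputs by their effect on the acceptance probability of $T$, and resample the label within its group. By step 2, some resampling must add almost no entropy. At that position, the group of an input says almost everything about the label that the input does. The hypothesis is the majority label in each group.

### 1.1 Relation to previous work

**The proof by inversion.** Xiao first learns a sampler for the labelled examples, as we do. He then uses a chain of five results. An LTC solver breaks pseudorandom functions [12]. It therefore breaks pseudorandom generators [6], inverts circuits [8], and finds nearly uniform preimages [11]. Such preimages give an agnostic learner [1].

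The hardest link is the theorem of Håstad, Impagliazzo, Levin and Luby [8]. The simplest proof of it that we know, by Mazor and Pass [15], relies on the Goldreich–Levin theorem [7], and substituting it leaves the rest of the chain in place. We keep the first two links and prove them together in Lemma 3.1. The last three are replaced by Lemmas 3.2 and 4.2. See [5] for a recent survey of these learning models.

**Pseudoentropy.** The closest earlier arguments are those of Vadhan and Zheng [17], Casacuberta, Dwork and Vadhan [3], and Hu and Vadhan [10]. They show that a label that is hard to predict is indistinguishable from one of higher entropy. Combined with the hashing step of [8], this would give another route to Theorem 1.1. On that route one first builds a distribution that fools all efficient tests, using a min-max or iterative regularity theorem, which must be made algorithmic. One then runs a hybrid argument over independent copies.

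Our observation is that the hybrid argument alone suffices. There is only one test to fool, so each position can use its own distribution, read off directly from that test. To our knowledge this argument (Section 4.2) is new.

**Borrowed ideas.** Section 3 contains known ideas: the tree of [6], the test of [12], and the generator from false entropy of [8]. Resampling a label within the cells of a partition appears in [3]. Letting the high-entropy distribution depend on the test is the idea behind metric entropy [2]. Steering a sequence by means of random continuations is familiar from tampering attacks, for example [14]. Vadhan [16] and Kothari and Livni [13] also turn tests on labelled samples into learners, using a hybrid argument followed by boosting.

## 2 Preliminaries

### 2.1 Notation and basic lemmas

Logarithms are to base 2, matrices are over $\mathbb F_2$, and $U_m$ is uniform on $\{0,1\}^m$. We write $\Delta$ for statistical distance and $Z^k$ for $k$ independent copies of $Z$. A circuit $C$ with $m$ inputs *samples* $C(U_m)$. Its size $|C|$ counts gates, inputs and outputs. $\mathsf{SIZE}(n^2)$ is the class of functions with circuits of size $n^2$.

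For jointly distributed $V,S$, the *weight* $\mathsf{wt}(V\mid S)$ is the random variable that equals $-\log\Pr[V=v\mid S=\sigma]$ when $(V,S)=(v,\sigma)$. Its mean is the entropy $H(V\mid S)$. Without conditioning we write $\mathsf{wt}(V)$ and $H(V)$.

We use two textbook inequalities.

- *Pinsker* (see [4]): $\mathrm{KL}(V\|V')\ge 2\Delta(V,V')^2$.
- *Azuma–Hoeffding* (see [9]): let $\xi_1,\dots,\xi_k\in[0,c]$ be revealed in order by a random process, and let $\mu_i$ be the mean of $\xi_i$ given the past. Then each of the events $\sum_i(\xi_i-\mu_i)\ge\tau$ and $\sum_i(\xi_i-\mu_i)\le-\tau$ has probability at most $e^{-2\tau^2/(kc^2)}$, for any $\tau>0$.

We also use the leftover hash lemma [8], whose short proof is in Appendix A.

**Lemma 2.1** (Leftover hashing). *Let $V$ be a random string, jointly distributed with $S$, and let $P$ be an independent uniform matrix with $\ell$ rows. For every $\tau>0$,*
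$$\Delta\big((P,PV,S),\,(P,U_\ell,S)\big)\le \Pr[\mathsf{wt}(V\mid S)<\ell+\tau]+2^{-\tau/2}.$$

### 2.2 PAC learning

For a distribution $D=(X,Y)$ on $\{0,1\}^n\times\{0,1\}$, put $\mathsf{err}(D,h)=\Pr[h(X)\ne Y]$. Error parameters lie in $(0,1)$.

**Definition 2.2.** An *agnostic learner* for a class $\mathcal F$ receives $\varepsilon$ and independent examples from $D$. With probability at least $1-2^{-n}$, it outputs a circuit $h$ with $\mathsf{err}(D,h)\le\min_{f\in\mathcal F}\mathsf{err}(D,f)+\varepsilon$. A *PAC learner* need only do so when $Y=f(X)$ for some $f\in\mathcal F$. In learning *with respect to efficiently samplable distributions*, $D$ has a sampler of size $s=\mathrm{poly}(n)$ and the time allowed is $\mathrm{poly}(s,1/\varepsilon)$.

### 2.3 Learning to create

**Definition 2.3.** An algorithm $A_{\mathsf{LTC}}$ *solves LTC* for $\mathsf{SIZE}(n^2)$ if the following holds for every distribution $D$ on $\{0,1\}^n$ with a sampler of size $n^2$. Given $\varepsilon$ and independent samples from $D$, it runs in time $\mathrm{poly}(n,1/\varepsilon)$. With probability at least $1-\varepsilon$, it outputs a circuit sampling a distribution within statistical distance $\varepsilon$ of $D$.

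From now on we assume that $A_{\mathsf{LTC}}$ exists. By padding the samples with zeros, and deleting the padding from the hypothesis, it handles samplers of any given size $s$ in time $\mathrm{poly}(s,1/\varepsilon)$. We enforce this time bound on all inputs, and replace a missing or malformed output by a constant circuit.

## 3 Solving LTC implies testing entropy

### 3.1 Breaking generators

**Lemma 3.1.** *There are a randomized polynomial-time algorithm $B$ and an increasing polynomial $p$ such that every circuit $G:\{0,1\}^\ell\to\{0,1\}^{\ell+1}$, $\ell\ge1$, satisfies*
$$\Pr[B(G,G(U_\ell))=1]-\Pr[B(G,U_{\ell+1})=1]\ge 1/p(|G|).$$

*Proof.* A *call* replaces the first $\ell$ bits of a string by their image under $G$. To *split* an $\ell$-bit string, make $\ell$ calls on it and cut the resulting $2\ell$ bits in half. Place a uniform seed at the root of a binary tree of depth $d$. Level by level, split the string at each node and pass the halves to its children. This takes $J=\ell(2^d-1)$ calls. Let $F(u)$ be the first bit at leaf $u\in\{0,1\}^d$.

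For each fixed seed, $(U_d,F(U_d))$ has a sampler of size $O(d|G|^2)$, which follows one path down the tree. For this size and error $1/10$, $A_{\mathsf{LTC}}$ uses at most $t=\mathrm{poly}(d,|G|)$ samples. Take the least $d$ with $2^d\ge10t$, so that $J=\mathrm{poly}(|G|)$.

Consider the following experiment. Build the tree, run $A_{\mathsf{LTC}}$ on samples from $(U_d,F(U_d))$, and draw $(u,b)$ from its hypothesis. Accept if $u$ occurred in none of the samples and $b=F(u)$. Let $\alpha_j$ be the acceptance probability when the first $j$ calls return fresh uniform bits in place of values of $G$.

When $j=0$, the hypothesis is $0.1$-close to its target with probability at least $0.9$. A draw from the target itself would be accepted with probability at least $1-t/2^d\ge0.9$. Hence $\alpha_0\ge0.9\cdot0.8>0.7$. When $j=J$, the function $F$ is uniformly random, so $\alpha_J\le1/2$.

On input $(G,w)$, the algorithm $B$ picks $j\in[J]$ uniformly and runs the experiment. It answers the first $j-1$ calls with uniform bits, call $j$ with $w$, and later calls with $G$. Just before call $j$, all bits held in the tree are independent and uniform, and the $\ell$ bits consumed by that call are never used again. So $B$ accepts with probability $\alpha_{j-1}$ if $w\sim G(U_\ell)$, and with probability $\alpha_j$ if $w$ is uniform. Averaging over $j$, its advantage is $(\alpha_0-\alpha_J)/J\ge1/(5J)$. ■

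### 3.2 The entropy test

The next test separates a samplable distribution whose weight is usually below $a$ from every distribution whose weight is usually above $a$. The latter need not be samplable.

**Lemma 3.2.** *There are a randomized polynomial-time algorithm $T$ and an increasing polynomial $q$ with the following property. Let $V=C(U_m)$ for a circuit $C$, let $a\in[m]$, and let $\tau>0$. For every random string $W$ of the same length as $V$,*
$$\begin{aligned}&\Pr[T(C,a,V)=1]-\Pr[T(C,a,W)=1]\\&\qquad\ge\frac1{q(|C|)}-\Pr[\mathsf{wt}(V)>a-1-\tau]-\Pr[\mathsf{wt}(W)<a+\tau]-2\cdot2^{-\tau/2}.\end{aligned}$$

*Proof.* On input $(C,a,v)$, choose uniform matrices $P$ with $a$ rows and $Q$ with $m+1-a$ rows, and a uniform string $u\in\{0,1\}^{m+1-a}$. Form the circuit
$$G(r)=(P\,C(r),\;Qr),$$
which maps $m$ bits to $m+1$ bits. Output $B(G,(Pv,u))$.

Write $V=C(R)$ with $R$ uniform, so that $\mathsf{wt}(R\mid V)=m-\mathsf{wt}(V)$. We apply Lemma 2.1 twice.

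- Applied to $R$ given $V$, it shows that $(G,(PV,u))$ is within distance $\Pr[\mathsf{wt}(V)>a-1-\tau]+2^{-\tau/2}$ of $(G,G(R))$.
- Applied to $W$, it shows that $(G,(PW,u))$ is within distance $\Pr[\mathsf{wt}(W)<a+\tau]+2^{-\tau/2}$ of $(G,U_{m+1})$.

Since $|G|=O(|C|^2)$ for all $P,Q$, the result follows from Lemma 3.1. ■

## 4 Testing entropy implies agnostic learning

Our goal is to find a function $\phi(x)$ with polynomially many values that retains nearly all the information in $x$ about the label. Learning then amounts to filling in a table indexed by the values of $\phi$.

### 4.1 Resampling labels

Let $Z=(X,Y)$ be a distribution of labelled examples, and let $\phi$ be a function on inputs with at most $L$ values. Define $Z_\phi=(X,Y')$ by the following procedure. Draw $(X,Y)$ from $Z$. Then draw fresh examples $(X',Y')$ from $Z$ until $\phi(X')=\phi(X)$, and output $(X,Y')$.

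The expected number of fresh draws is at most $L$, since a value of $\phi$ with probability $\rho>0$ contributes $\rho\cdot(1/\rho)$. The new label satisfies
$$\Pr[Y'=y\mid X=x]=\Pr[Y=y\mid\phi(X)=\phi(x)].\tag{4.1}$$

**Lemma 4.1.**

1. *$(\phi(X),Y')$ and $(\phi(X),Y)$ have the same distribution.*
2. *Some function of the form $g\circ\phi$ minimizes $\mathsf{err}(Z_\phi,\cdot)$ among all Boolean functions.*
3. *$H(Z_\phi)\ge H(Z)+2\Delta(Z,Z_\phi)^2$.*

*Proof.* Item 1 follows from (4.1). So does item 2, because the more likely value of $Y'$ given $X=x$ depends only on $\phi(x)$. Finally, (4.1) gives
$$H(Z_\phi)-H(Z)=H(Y\mid\phi(X))-H(Y\mid X)=\mathrm{KL}(Z\|Z_\phi),$$
and item 3 is Pinsker's inequality. ■

Call $\phi$ *$\delta$-sufficient* for $Z$ if $\Delta(Z,Z_\phi)\le\delta$.

### 4.2 Finding a sufficient function in one pass

**Lemma 4.2.** *There is a randomized algorithm that, given $\delta\in(0,1)$ and a circuit $C$ sampling $Z=(X,Y)$, runs in time $\mathrm{poly}(|C|,1/\delta)$ and outputs a list of circuits, each taking $\mathrm{poly}(|C|,1/\delta)$ values. With probability at least $3/4$, one of them is $\delta$-sufficient for $Z$.*

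*Proof.* Add an unused input to $C$ and let $m$ be its number of inputs, so that $H(Z)\le m-1$. For an integer $\kappa$, put
$$k=\kappa^3,\qquad\tau=\kappa^2,\qquad\gamma=1/q(k|C|),\qquad M=\lceil(4k/\gamma)^2\rceil.$$
Take the least $\kappa\ge3/\delta^2$ such that
$$2e^{-\kappa/(2m^2)}+2\cdot2^{-\tau/2}\le\gamma/4.\tag{4.2}$$
The left side decays exponentially in $\kappa/m^2$, while $\gamma$ is inverse polynomial in $\kappa|C|$. So $k$, $1/\gamma$ and $M$ are all $\mathrm{poly}(|C|,1/\delta)$.

Let $C^k$ consist of $k$ disjoint copies of $C$. For $a\in[km]$, write $T_a$ for the test $T(C^k,a,\cdot)$, whose input is a sequence of $k$ labelled examples.

**Algorithm 4.3** (One pass, with parameter $a$).

1. For each $i\in[k]$, draw $M$ independent *continuations for position $i$*. Each consists of $k-i$ examples from $Z$ and a random tape for $T_a$.
2. For $i=1,\dots,k$:
   - Let $\hat v_i(x,y)$ be the fraction of the continuations for position $i$ that make $T_a$ accept when appended to $W_1,\dots,W_{i-1},(x,y)$.
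   - Define $\phi_i(x)=(\hat v_i(x,0),\,\hat v_i(x,1))$.
   - Draw $W_i$ from $Z_{\phi_i}$.
3. Output $\phi_1,\dots,\phi_k$.

Each $\phi_i$ takes at most $(M+1)^2$ values. It has a polynomial-size circuit, in which the continuations and the strings $W_{<i}=(W_1,\dots,W_{i-1})$ are hardwired. A pass therefore takes expected polynomial time. Put $W=(W_1,\dots,W_k)$.

**Claim 4.4** (The test does not notice). *For every $a$, $\Pr[T_a(Z^k)=1]-\Pr[T_a(W)=1]\le\gamma/4$.*

Let $\beta_i$ be the probability that $T_a$, with a fresh tape, accepts $W_1,\dots,W_i$ followed by $k-i$ fresh examples. We must bound $\beta_0-\beta_k$. Given $W_{<i}$, let $v_i(x,y)$ be the probability that $T_a$ accepts $W_{<i},(x,y)$ with a fresh continuation. Write $W_i=(X,Y')$, where $(X,Y)$ is the first example drawn in producing $W_i$. Then
$$\beta_{i-1}-\beta_i=\mathbb E[v_i(X,Y)-v_i(X,Y')].$$

With $\hat v_i$ in place of $v_i$ this expectation is zero. Indeed, once $W_{<i}$ and the continuations are fixed, $\hat v_i(x,y)$ is a function of $(\phi_i(x),y)$, and Lemma 4.1(1) applies. Therefore
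$$\beta_{i-1}-\beta_i\le\sum_{b\in\{0,1\}}\mathbb E\,\big|v_i(X,b)-\hat v_i(X,b)\big|.$$

The continuations for position $i$ are independent of $(W_{<i},X)$. Given the latter, $\hat v_i(X,b)$ is thus an average of $M$ independent bits with mean $v_i(X,b)$, and has standard deviation at most $1/(2\sqrt M)$. Summing over $b$ and $i$ gives $\beta_0-\beta_k\le k/\sqrt M\le\gamma/4$, which proves the claim.

**Claim 4.5** (Some position adds little entropy). *Let $a=\lceil kH(Z)\rceil+2\tau+1$, and let $E$ be the event that some $\phi_i$ is $\delta$-sufficient. Then $\Pr[E]\ge\gamma/2$.*

Note that $a\le k(m-1)+2\tau+1\le km$. We bound the two tail probabilities in Lemma 3.2. The weight of $Z^k$ is a sum of $k$ independent terms in $[0,m]$, each with mean $H(Z)$. By Azuma–Hoeffding,
$$\Pr[\mathsf{wt}(Z^k)>a-1-\tau]\le e^{-\kappa/(2m^2)}.$$

Now fix the outcome $\omega$ of step 1, and compute weights in the distribution of $W$ given $\omega$. Then $\phi_i$ is determined by $W_{<i}$, and
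$$\mathsf{wt}(W)=\sum_{i=1}^k\mathsf{wt}(W_i\mid W_{<i}).$$
Given the past, the $i$th term has mean $H(Z_{\phi_i})$. It lies in $[0,2m]$, because both $\Pr[X=x]$ and the probability in (4.1) are either zero or at least $2^{-m}$. If $E$ fails, Lemma 4.1(3) gives
$$\sum_{i=1}^k H(Z_{\phi_i})\ge kH(Z)+2k\delta^2\ge kH(Z)+6\tau\ge a+2\tau.$$
So $\mathsf{wt}(W)<a+\tau$ requires either $E$ or a deviation of at least $\tau$ below the sum of the conditional means. By Azuma–Hoeffding,
$$\Pr[\mathsf{wt}(W)<a+\tau\mid\omega]\le\Pr[E\mid\omega]+e^{-\kappa/(2m^2)}.$$

Lemma 3.2 and (4.2) now yield
$$\Pr[T_a(Z^k)=1]-\Pr[T_a(W)=1\mid\omega]\ge 3\gamma/4-\Pr[E\mid\omega].$$
Averaging over $\omega$ and comparing with Claim 4.4 proves the claim.

To finish the lemma, run $\lceil6/\gamma\rceil$ independent passes for every $a\in[km]$ and list all the circuits produced. By Claim 4.5, the list lacks a $\delta$-sufficient circuit with probability at most $e^{-3}<1/8$. If the running time exceeds eight times the polynomial bound on its expectation, stop and output a constant circuit. By Markov's inequality this happens with probability at most $1/8$. ■

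### 4.3 Proof of Theorem 1.1

**Defining the learner.** Put $\delta=\varepsilon/8$.

1. Repeat $s+1$ times: run $A_{\mathsf{LTC}}$ with error $\delta$ on fresh examples from $D$, and apply Lemma 4.2 to the resulting sampler. Let $\Phi$ be the union of the lists.
2. Let $\mathcal H$ consist of all Boolean functions $g\circ\phi$ with $\phi\in\Phi$. Draw $O((L+\log|\Phi|+s)/\varepsilon^2)$ fresh examples from $D$, where $L=\mathrm{poly}(s,1/\varepsilon)$ bounds the number of values of each $\phi$. Output a member of $\mathcal H$ with the least empirical error.

Step 2 is efficient. For each $\phi$, the best table $g$ assigns to each observed value of $\phi$ its majority label, and we set $g=0$ elsewhere. The total time is $\mathrm{poly}(s,1/\varepsilon)$.

**Analyzing the learner.** With probability at least $\frac78\cdot\frac34>\frac12$, a repetition produces a sampler for some $Z$ with $\Delta(D,Z)\le\delta$, together with a $\phi$ that is $\delta$-sufficient for $Z$. So, except with probability $2^{-s-1}$, some repetition does, and then $\Delta(D,Z_\phi)\le2\delta$. Let $h^*\in\mathcal H$ be the minimizer given by Lemma 4.1(2). For every Boolean function $f$,
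$$\mathsf{err}(D,h^*)\le\mathsf{err}(Z_\phi,h^*)+2\delta\le\mathsf{err}(Z_\phi,f)+2\delta\le\mathsf{err}(D,f)+\varepsilon/2.$$

We have $|\mathcal H|\le2^L|\Phi|$. By Hoeffding's inequality and a union bound, all empirical errors in step 2 are within $\varepsilon/4$ of the true errors, except with probability $2^{-s-1}$. The output then has error at most $\mathsf{err}(D,h^*)+\varepsilon/2\le\min_f\mathsf{err}(D,f)+\varepsilon$. Since $s\ge n$, this gives agnostic learning.

**The PAC case.** If $X$ has a polynomial-size sampler and $f\in\mathsf{SIZE}(n^2)$, then $(X,f(X))$ has a polynomial-size sampler, and the least possible error is $0$.

If no size bound is supplied, try $s=4n,8n,16n,\dots$ with error parameter $\varepsilon/2$. After each attempt, estimate the error of the hypothesis to within $\varepsilon/4$, with failure probability $2^{-s}$. Stop if the estimate is at most $3\varepsilon/4$. The failure probabilities sum to at most $\sum_s2^{1-s}\le2^{-n}$. If no failure occurs, we stop no later than the first valid bound $s$, with a hypothesis of error at most $\varepsilon$. ■

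**Remark 4.6.** Our agnostic learner is given a size bound, as is the one in [19], where the bound is fixed by padding. Increasing guesses also give good agnostic hypotheses from the first valid guess onward, but the stopping rule above uses the fact that the optimal error is known.

**Remark 4.7.** The proof only runs and composes $A_{\mathsf{LTC}}$ and the circuits it produces. Like the original proof, it therefore holds relative to every oracle.

## A Leftover hashing

*Proof of Lemma 2.1.* Condition on a value of $S$. Let $\pi(v)$ be the conditional probability of $v$ if this is at most $2^{-\ell-\tau}$, and let $\pi(v)=0$ otherwise. Put $\rho=\sum_v\pi(v)$ and $\nu_P(u)=\sum_{v:Pv=u}\pi(v)$. Distinct strings collide under $P$ with probability $2^{-\ell}$, so
$$\mathbb E_P\sum_u\big(\nu_P(u)-\rho2^{-\ell}\big)^2=\mathbb E_P\sum_u\nu_P(u)^2-\rho^22^{-\ell}\le\sum_v\pi(v)^2\le2^{-\ell-\tau}.$$
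By Cauchy–Schwarz, $\mathbb E_P\sum_u|\nu_P(u)-\rho2^{-\ell}|\le2^{-\tau/2}$. The discarded mass adds at most $1-\rho$ to the statistical distance. The average of $1-\rho$ over $S$ is $\Pr[\mathsf{wt}(V\mid S)<\ell+\tau]$. ■
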